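# Counterexamples to Causal Identification Can Require Exponentially Many Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect is shown to be non-identifiable by exhibiting two models that agree on the observables and disagree on the effect. For every hedge, the classical construction does this with binary confounders, but at a distribution of its own choosing. We ask how large the second model, the *rival*, must be when the first is given. We consider semi-Markovian diagrams with finite observable domains.

We show that if an effect has a hedge on $f$ variables, then almost every model with finite confounders has a rival obtained by adding at most $f$ bits to each confounder. We then show that this is nearly optimal. In a family of diagrams with instruments, for almost every model with binary confounders, every rival has a confounder of at least $f-2\log_2 f-2$ bits. The number of states needed is $2^{\Omega(n)}$ even in bounded-degree diagrams on $n$ binary observables. In these examples a very loose cap on one confounder determines the effect, with nothing assumed about the sizes of the others. On an open set of models, lifting the cap widens the set of possible values from one point to nearly the whole assumption-free interval.

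**Keywords:** causality, identification, hedges, hidden variables, lower bounds

## 1. Introduction

To doubt a causal conclusion is to believe that some other story could explain the same data. Suppose we have a large survey of diet and blood pressure, and a model that fits it. A critic may answer with a second model, built on the same causal diagram, that fits equally well and predicts a different result from a change of diet. How seriously we take this depends on what the second model has to assume. One more two-valued genotype is easy to accept. A hidden factor with a million levels is less so.

The theory of identification tells us when such pairs of models exist. Shpitser and Pearl (2008) show that an effect can be computed from the observable distribution exactly when the diagram contains no *hedge* for it (see also Huang and Valtorta, 2006). Their counterexamples compute parities, and every confounder in them is a single coin. Thus even the assumption that all confounders are binary does not make an effect with a hedge identifiable at every distribution.

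In that proof, however, the critic chooses the data as well as both models. It is natural to hope for a stronger theorem, in which the first model is given and the critic replies with a model of similar size. In this paper we determine, up to a logarithmic number of bits, how far the result can be strengthened in this direction in the worst case.

Our first result says that the critic can almost always reply. The number of extra bits needed on a bidirected arc is at most the number of directed edges of the hedge routed across it, plus two. Our second and main result says that this cost cannot be avoided in general. There are diagrams in which almost every model with binary confounders can be contradicted only by a model with exponentially many hidden states.

Two lines of earlier work are close to ours. The first bounds the number of hidden states from above. Rosset et al. (2018) and Zhang et al. (2022) show that finitely many states, in general exponentially many, suffice to represent a model with finite observables. These bounds do not say whether a rival exists at a given distribution. Counting parameters shows that some distributions need many states just to be fitted, but this is of no help here, since our distributions are fitted with binary confounders.

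The second line obtains identification from assumptions on the hidden states (Kuroki and Pearl, 2014; Allman et al., 2015; Miao et al., 2018; Gordon et al., 2023). There the competing models are held to the same bound on states, or the same rank conditions, as the true one. In our theorem a competitor may use exponentially more states than the true model on one arc, and arbitrary confounders on all the others. We know of no earlier lower bound of this kind.

We borrow several tools. Perturbing mechanisms by mean-zero hidden signs along a tree goes back to the parity construction above, and Evans (2018) uses such perturbations to compute the dimension of hidden variable models. Expanding a binary distribution over connected sets is the parameterization of Drton and Richardson (2008). Our signed weights on instruments resemble the proxy adjustments of Kuroki and Pearl (2014) and Miao et al. (2018). Bounding a width by a rank is standard in complexity theory (Nisan, 1991).

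Section 2 fixes notation. Section 3 constructs rivals for arbitrary hedges, Section 4 gives the lower bound, and Section 5 concludes. The body contains proof outlines, and the appendix contains the full proofs.

## 2. Notation and Definitions

A causal diagram $G$ has directed edges, which form no cycle, and bidirected arcs. Each observable $V_i$ has a finite domain of size $d_i\ge2$. We often identify $V_i$ with its index $i$. We write $G_{\mathbf D}$ for the subgraph induced by a set $\mathbf D$. A *c-component* is a set of variables connected by the arcs among them.

**Definition 1 (model)** *A model on $G$ consists of independent confounders $U_e$, one for each arc $e$, and a kernel $K_i(v_i\mid pa_i,u_i)$ for each observable. Here $pa_i$ lists the values of the parents of $V_i$, and $u_i$ the confounders of the arcs at $V_i$. The effect of $do(\mathbf x)$ is*

$$P_{\mathbf x}(\mathbf v\setminus\mathbf x)=E\prod_{i\notin\mathbf X}K_i(v_i\mid pa_i,U_i), \tag{1}$$

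*and the observable distribution $P(\mathbf v)$ is the case $\mathbf X=\emptyset$.*

This is a recursive semi-Markovian model with the private noise of each mechanism averaged out. We never count the states of private noise. A confounder may be infinite unless we say otherwise, and one with $R$ states has $\log_2R$ *bits*.

A model is *positive* if its confounders are finite and all its probabilities and kernel entries are positive. Once the numbers of states are fixed, models form a product of simplices, and "almost every" refers to Lebesgue measure on this product.

**Definition 2 (rival)** *Fix an effect $P_{\mathbf x}(\mathbf Y)$. A rival of a model $M$ is a model on the same diagram, with the same observable domains, that has the same $P(\mathbf v)$ as $M$ and a different $P_{\mathbf x}(\mathbf Y)$.*

We describe hedges by their vertex sets, in the form in which the **ID** algorithm finds them.

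**Definition 3 (hedge)** *Let $\mathbf D$ be the set of ancestors of $\mathbf Y$ in $G\setminus\mathbf X$, including $\mathbf Y$. A hedge for $P_{\mathbf x}(\mathbf Y)$ is a pair of sets $S\subsetneq F$ such that $S$ is a maximal c-component of $G_{\mathbf D}$, $F$ is a c-component, and every variable of $F\setminus S$ has a child in $F$.*

Every hedge meets $\mathbf X$. Otherwise each variable of $F$ would have a directed path to $S$ avoiding $\mathbf X$, so $F\subseteq\mathbf D$, contrary to the maximality of $S$.

**Theorem 4 (Shpitser and Pearl, 2008; Huang and Valtorta, 2006)** *$P_{\mathbf x}(\mathbf Y)$ is identifiable from positive $P(\mathbf v)$ in $G$ if and only if it has no hedge.*

Shpitser (2023) discusses the precise formulation of this criterion. It depends only on the existence of a hedge. The size of a rival also depends on how the directed edges of the hedge lie relative to its arcs.

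**Definition 5 (routing)** *A routing of a hedge consists of a spanning tree $T$ of the arcs of $G_F$ that contains a spanning tree $T_S$ of the arcs of $G_S$, and a child $ch(j)\in F$ for each $j\in F\setminus S$. The route of $j$ is the path in $T$ from $j$ to $ch(j)$. The load $\ell(e)$ of an arc $e\in T$ is the number of routes that use it.*

Every hedge has a routing, and $\ell(e)\le|F\setminus S|$.

## 3. Constructing Rivals

A rival can be built from two changes that cancel. The first alters the joint mechanism of $S$, and so alters the effect. The second involves all of $F$ and removes the trace of the first from the observable distribution. An intervention on any variable of $F\setminus S$ destroys the second change and leaves the first in place.

The difficulty is that the second change must reproduce the given kernels on $F\setminus S$, while any change to a kernel must sum to zero over the values of its variable. We get around this by writing

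$$K_j=\frac{\chi_j(v_j)}{d_j}\cdot\frac1{\chi_j(v_j)}+\Big(K_j-\frac1{d_j}\Big)\cdot1, \tag{2}$$

where $\chi_j$ is a nowhere-zero function that sums to zero. In each term the left factor sums to zero, so $V_j$ can supply it. The right factor depends only on $v_j$, so a child of $V_j$ can supply it. The two variables must agree on which term they are computing, and this takes one hidden bit along the route between them.

**Theorem 6 (upper bound)** *Fix a hedge $(S,F)$ for $P_{\mathbf x}(\mathbf Y)$, a routing, and a finite number $r_e$ of states for each confounder. Almost every such model has a positive rival in which $U_e$ has*

- *$r_e2^{\ell(e)+2}$ states if $e\in T_S$,*
- *$r_e2^{\ell(e)+1}$ states if $e\in T\setminus T_S$,*
- *$r_e$ states otherwise.*

*In particular, at most $|F|$ bits are added to any confounder. If $\mathbf Y$ is a single variable and $\mathbf X$ is its set of parents, every positive model has such a rival.*

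**Proof outline** One fair sign on each arc of $T$ makes the second change vanish on average unless all of $F$ takes part. One sign on each arc of $T_S$ does the same for the first change. The remaining signs implement (2). The resulting shift in the effect is a polynomial in the given model, and it is nonzero at a parity model. ∎

For a general model this shift may be small. The next theorem shows that it can also be large.

**Theorem 7** *Let $\mathbf X$ be the parents of $Y$, and let $(\{Y\},F)$ be a hedge of binary variables. For every $\varepsilon>0$ there is an $\eta>0$ with the following property. Let $M$ be a positive model whose kernel entries on $F$ are within $\eta$ of $1/2$. Then every value in $[\frac14+\varepsilon,\frac34-\varepsilon]$ equals $P_{\mathbf x}(y)$ in some model with the same $P(\mathbf v)$ as $M$ and the numbers of states in Theorem 6.*

When $\mathbf X$ is a single variable, the assumption-free bounds of Manski (1990) for these models tend to $[\frac14,\frac34]$ as $\eta\to0$. So almost no larger ambiguity is possible.

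Large observable domains make rivals cheaper. Call a variable *large* if it has more values than its kernel has input configurations $(pa_i,u_i)$.

**Corollary 8** *For almost every model, Theorem 6 remains true if the routes of large variables are left out of the loads.*

A lower bound should therefore be sought among variables with few values.

## 4. A Lower Bound for Rivals

The cost in Theorem 6 could be an artifact of our construction. A rival need not be close to the given model, and need not resemble it in any way. We now show that the cost is real in the diagram $G_m$ of Fig. 1.

```
          Z_1        Z_2                Z_m
           |          |                  |
           v          v                  v
  Y <---> A_1 <----> A_2 <---> ... <--> A_m <----> X
      U_0       U_1                           U_m
```

*Figure 1: The diagram $G_m$. It also has the edges $A_i\to X$ for all $i$, and $X\to Y$. Each $Z_i$ is a set of three parentless variables. All observables are binary.*

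The effect $P_x(Y)$ has the hedge $S=\{Y\}$, $F=\{Y,A_1,\dots,A_m,X\}$. Any confounding between $X$ and $Y$ has to pass through every $A_i$, and only $X$ can hide the evidence of its passage. To do so, $X$ must in effect learn how each $A_i$ responded to its instrument. Since $X$ does not see the instruments, this information has to arrive through $U_m$.

The argument uses only part of the structure of $G_m$.

**Definition 9 (stalk)** *A stalk of length $m$ for $Y$ consists of binary variables $A_1,\dots,A_m$ and disjoint sets of instruments $Z_1,\dots,Z_m$. Writing $\mathbf H$ for all the remaining observables other than $Y$, we require the following.*

1. *The parents of $A_i$ are $Z_i$. Members of $Z_i$ have no parents, no arcs, and no other children.*
2. *The arcs at $Y,A_1,\dots,A_m$ are exactly those of a path $Y\leftrightarrow A_1\leftrightarrow\dots\leftrightarrow A_m\leftrightarrow B$, with $B\in\mathbf H$.*
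3. *$Y$ has no children, and its parents lie in $\mathbf H$.*

The diagram on $\mathbf H$, and the edges from the $A_i$ into it, are arbitrary. We call the confounders along the path $U_0,\dots,U_m$. We code each $A_i$ by $\pm1$ and write

$$2K_{A_i}(a_i\mid z_i,u_{i-1},u_i)=1+a_i\,b_i(z_i;u_{i-1},u_i).$$

**Definition 10 (rich instruments)** *A model has rich instruments if, for each $i$ and each $\zeta\in\{0,1\}$, there are real weights $\lambda_i^\zeta(z_i)$ summing to one such that*

$$\sum_{z_i}\lambda_i^\zeta(z_i)\,b_i(z_i;u,u')=\zeta\quad\text{for all }u,u'.$$

The weights may be negative. They define two virtual settings of an instrument, under which $A_i$ ignores its confounders. Richness will be required of the given model only, never of its rivals.

**Lemma 11** *If $U_0,\dots,U_m$ have at most $r$ states each, and every $Z_i$ has more than $r^2$ joint values, then an open set of models of full measure has rich instruments.*

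**Proof** The tables $b_i(z_i;\cdot,\cdot)$ are free parameters in a cube of dimension at most $r^2$. Outside the zero set of a nonzero polynomial, they affinely span the space of all tables. That space contains the constant tables. ∎

We can now state the main result.

**Theorem 12 (lower bound)** *Let $G$ have a stalk of length $m$ for $Y$, and let $\mathbf X$ be the parents of $Y$. Let $M$ be a positive model with rich instruments. Let $M'$ be any model on $G$ in which $U_m$ has fewer than*

$$\frac{2^m}{m^2-m+2}$$

*states, the other confounders being unrestricted. If $M'$ and $M$ agree on $P(\mathbf v)$, they agree on $P_{\mathbf x}(y)$ for all $\mathbf x,y$. More generally,*

$$|P'_{\mathbf x}(y)-P_{\mathbf x}(y)|\le C\max_{\mathbf v}|P'(\mathbf v)-P(\mathbf v)|,$$

*where $C$ depends on $M$ but not on $M'$.*

**Proof outline** Apply the virtual settings of $M$ to both models, and regard the resulting probabilities as functions of $(a_1,\dots,a_m)$. If $U_m$ has $R$ states in $M'$, everything that passes through it lies in a space of at most $(m^2-m+2)R/2$ dimensions. Modulo this space, the data determine how every terminal segment of the stalk behaves in $M'$. A disagreement about the effect then places $2^{m-1}$ linearly independent functions in a linear image of the space. ∎

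An initial segment of a stalk is again a stalk, so the theorem applies to each arc of $G_m$ in turn. Together with Theorem 6, it determines the size of every confounder along the stalk up to a polynomial factor.

**Corollary 13** *Consider $P_x(Y)$ in $G_m$, where $m\ge2$. For almost every model with binary confounders:*

1. *in every rival, $U_j$ has at least $2^j/j^2$ states for all $2\le j\le m$;*
2. *in some rival, $U_j$ has $2^{j+3}$ states for all $0\le j\le m$.*

**Proof** Each $Z_i$ has $8>2^2$ values, so Lemma 11 applies. The first claim is Theorem 12 for the stalk $A_1,\dots,A_j$, since $j^2-j+2\le j^2$. The arc of $U_j$ is used by the routes of $A_1,\dots,A_j$ and $X$, so its load is $j+1$. The second claim follows from Theorem 6. ∎

The hedge has $f=m+2$ variables, so every rival has a confounder of at least $f-2\log_2f-2$ bits. The general bound of $f$ added bits is therefore optimal up to $O(\log f)$.

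The many parents of $X$ are not responsible for this. Let $G'_m$ be obtained from $G_m$ by replacing $X$ with binary variables $B_1,\dots,B_m$, where $B_m=X$. The new edges are $A_i\to B_i$, $B_i\to B_{i+1}$ and $X\to Y$, and the new arcs are $A_m\leftrightarrow B_1\leftrightarrow\dots\leftrightarrow B_m$. This diagram has $n=5m+1$ binary observables. Each has at most three parents, one child and two arcs. A model with binary confounders has only $O(n)$ parameters.

**Corollary 14** *Consider $P_x(Y)$ in $G'_m$, where $m\ge2$. Almost every model with binary confounders has a rival, and in every rival $U_m$ has at least $2^m/m^2=2^{\Omega(n)}$ states.*

*Moreover, for each $\varepsilon>0$ there is a nonempty open set of such models with the following property. The values of $P_x(y)$ compatible with $P(\mathbf v)$*

- *form a single point, if $U_m$ is limited to $R$ states with $2\le R<2^m/m^2$;*
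- *include all of $[\frac14+\varepsilon,\frac34-\varepsilon]$, if every confounder is allowed $2^{m+3}$ states.*

**Proof** The stalk is unchanged, and the non-instruments form a hedge. The arc $B_i\leftrightarrow B_{i+1}$ has load $m-i+2$, so all loads are at most $m+1$. Apply Theorems 6 and 12. For the open set, intersect the open set of Lemma 11 with the models whose kernel entries are strictly within $\eta$ of $1/2$, and apply Theorem 7. ∎

For example, take $m=30$, which gives 151 binary observables. Almost every model with binary confounders has a rival, but none in which $U_m$ has fewer than a million states. An exhaustive search over models of that size would report that the data determine the effect exactly.

## 5. Conclusions

We have studied the size of counterexamples to identification when one of the two models is given. The hedge criterion remains valid at almost every model with finite confounders, provided the rival may add up to $|F|$ bits to each confounder. This allowance cannot be reduced by more than $O(\log|F|)$ bits in general. The binary counterexamples behind the criterion thus give a misleading picture of what it takes to contradict a typical model.

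The lower bound can also be read as an identification result. In a diagram with a long stalk and rich instruments, an exponentially loose assumption about one confounder determines an effect that has a hedge.

The results have limits. We count states however improbable they are, so we obtain no bound on entropy. The constant $C$ in Theorem 12 may be very large, so we make no claim about practical sample sizes. Finally, our lower bound concerns diagrams with stalks. It remains open which graph parameter governs the size of rivals for an arbitrary hedge.

## Appendix A.

We begin with the construction behind Section 3. Fix a positive model, a hedge $(S,F)$ and a routing. For each $i\in S$, let $\phi_i$ be a function of $(v_i,pa_i)$ that sums to zero over $v_i$.

Enlarge the confounders by the following independent fair signs:

- $s_e$, for each $e\in T$;
- $t_e$, for each $e\in T_S$;
- $s_{e,j}$, for each $j\in F\setminus S$ and each arc $e$ on its route.

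This gives the numbers of states in Theorem 6.

Fix $\kappa>0$. For $j\in F\setminus S$, choose a nowhere-zero function $\chi_j(v_j)$ that sums to zero. Let the route of $j$ have arcs $e_1,\dots,e_L$ and vertices $j=j_0,j_1,\dots,j_L=ch(j)$. Define

$$\begin{aligned}
f_{j,j_0}&=\chi_j(v_j)/d_j+\kappa^{-L}s_{e_1,j}\,(K_j-1/d_j),\\
f_{j,j_k}&=1+\kappa\,s_{e_k,j}\,s_{e_{k+1},j}\qquad(0<k<L),\\
f_{j,j_L}&=1/\chi_j(v_j)+\kappa\,s_{e_L,j}.
\end{aligned}$$

Each sign occurs in two consecutive factors. When we average their product over these signs, only two terms survive: the product of all the first summands, and the product of all the second summands. By (2),

$$E_{s_{\cdot,j}}\prod_{k=0}^Lf_{j,j_k}=K_j. \tag{3}$$

Now put

$$\psi_i=\phi_i\prod_{e\in T,\ e\ni i}s_e\prod_{j:\ i\text{ on the route of }j}f_{j,i}\quad(i\in F),\qquad
\omega_i=\phi_i\prod_{e\in T_S,\ e\ni i}t_e\quad(i\in S),$$

where the factor $\phi_i$ is omitted for $i\notin S$.

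These functions depend only on $v_i$, the parents of $V_i$, and the enlarged confounders at $V_i$. Each has exactly one factor that depends on $v_i$, namely $\phi_i$ or $f_{i,i}$, and that factor sums to zero. So for real $\alpha_i,\beta_i$, the functions

$$\tilde K_i=\begin{cases}K_i+\alpha_i\psi_i+\beta_i\omega_i&i\in S,\\ K_i+\alpha_i\psi_i&i\in F\setminus S,\\ K_i&i\notin F\end{cases}$$

define a model on $G$ whenever they are nonnegative.

**Lemma 15** *Suppose $\prod_{i\in F}\alpha_i=-\prod_{i\in S}\beta_i$. Then $\tilde P(\mathbf v)=P(\mathbf v)$, and*

$$\tilde P_{\mathbf x}(\mathbf v\setminus\mathbf x)-P_{\mathbf x}(\mathbf v\setminus\mathbf x)=\prod_{i\in S}\beta_i\phi_i\cdot E\prod_{i\notin S\cup\mathbf X}K_i. \tag{4}$$

**Proof** Expand $\prod_i\tilde K_i$. A term has mean zero if exactly one endpoint of some $e\in T$ contributes its $\psi$, since $s_e$ then occurs once. As $T$ is connected, in a surviving term either all of $F$ contributes $\psi$ or none of it does. By the signs $t_e$, either all of $S$ contributes $\omega$ or none of it does.

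Three terms remain. The first is $P(\mathbf v)$. The all-$\omega$ term is $\prod_S\beta_i\phi_i\cdot E\prod_{i\notin S}K_i$. By (3), the all-$\psi$ term is $\prod_F\alpha_i\cdot\prod_S\phi_i\cdot E\prod_{i\notin S}K_i$. The last two cancel.

Under $do(\mathbf x)$ the factors of $\mathbf X$ are absent. Since $F$ meets $\mathbf X$, there is no all-$\psi$ term. Since $S$ does not meet $\mathbf X$, the all-$\omega$ term remains, and this gives (4). ∎

**Proof of Theorem 6** Take $\kappa=1$ and $\alpha_i=\tau$ for all $i$. Let all $\beta_i$ equal $\tau$, except one, which equals $-\tau^{|F|-|S|+1}$. For small $\tau>0$ the new kernels are positive and Lemma 15 applies. It remains to choose the $\phi_i$ so that the effect changes.

Name two values of each variable $0$ and $1$. Let $\xi(0)=1$, $\xi(1)=-1$, and $\xi=0$ on all other values. Let each variable of $\mathbf D\setminus\mathbf Y$ select one of its children in $\mathbf D$, and let $\pi(i)$ be the set of variables that selected $i$. For $i\in\mathbf D$ define

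$$\phi_i=\xi(v_i)\prod_{j\in\pi(i)}\xi(v_j).$$

No variable of $\mathbf D$ has a parent outside $\mathbf D\cup\mathbf X$, so the variables outside this set can be summed out of (4). Multiplying by $\prod_{i\in\mathbf Y}\xi(v_i)$ and summing, we get

$$\sum_{\mathbf y}\prod_{i\in\mathbf Y}\xi(y_i)\,\big(\tilde P_{\mathbf x}(\mathbf y)-P_{\mathbf x}(\mathbf y)\big)=-\tau^{|F|}\Delta,$$

where

$$\Delta=\sum_{\mathbf v_{\mathbf D}}\ \prod_{i\in\mathbf Y}\xi(v_i)\prod_{i\in S}\phi_i\cdot E\prod_{i\in\mathbf D\setminus S}K_i.$$

This is a polynomial in the parameters of the given model. Evaluate it at a model where each $i\in\mathbf D\setminus S$ takes values in $\{0,1\}$ and equals the parity of $\pi(i)$ whenever these variables lie in $\{0,1\}$.

Exactly $2^{|S|}$ configurations contribute, one for each 0/1 assignment to $S$. In each of them $\phi_i=1$ for $i\in\mathbf D\setminus S$. Hence

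$$\prod_{i\in S}\phi_i=\prod_{i\in\mathbf D}\phi_i=\prod_{i\in\mathbf Y}\xi(v_i),$$

because every variable of $\mathbf D\setminus\mathbf Y$ occurs twice in the middle product. So $\Delta=2^{|S|}$ at this model, and $\Delta\ne0$ almost everywhere.

If $\mathbf X$ is the set of parents of a single $Y$, then $\mathbf D=S=\{Y\}$ and $\Delta=2$ for every model.

Finally, $\ell(e)+1\le|F|$ always. If $T_S$ has an arc then $|S|\ge2$, so $\ell(e)+2\le|F|$. ∎

**Proof of Theorem 7** Use $\chi_j=\xi$, $\phi_Y=\xi(y)$ and $\eta=\kappa^{|F|}$, with $\kappa$ small. Routes have fewer than $|F|$ arcs. So $|f_{j,j}|\le\frac12+\kappa$, and all other factors have $|f_{j,i}|\le1+\kappa$. With $\Gamma=(1+2\kappa)^{|F|}$, we obtain $|\psi_i|\le\Gamma/2$ for $i\ne Y$, and $|\psi_Y|\le\Gamma$.

For $i\ne Y$ let $\alpha_i=(1-4\eta)/\Gamma$, which gives $\tilde K_i\ge\eta$. Let $\beta_Y=\delta$ and $\alpha_Y=-\delta/\prod_{i\ne Y}\alpha_i$. Then

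$$|\tilde K_Y-K_Y|\le|\delta|\,\big(1+\Gamma^{|F|}(1-4\eta)^{1-|F|}\big).$$

The bracket tends to $2$ as $\kappa\to0$. So for small $\kappa$, $\tilde K_Y$ is positive for all $|\delta|\le\frac14-\varepsilon+\eta$.

By Lemma 15, $P(\mathbf v)$ is unchanged and $\tilde P_{\mathbf x}(y)=P_{\mathbf x}(y)+\delta\xi(y)$. Since $P_{\mathbf x}(y)$ is within $\eta$ of $1/2$, the whole interval is attained. ∎

**Proof of Corollary 8** Let $V_j$ be large, with $N<d_j$ input configurations. For almost every model, all $N\times N$ minors of the $N\times d_j$ matrix $K_j$ are nonzero. Any $N+1$ columns then support a null vector that is nonzero on each of them. A generic combination of these vectors is a nowhere-zero $\chi_j$ with $\sum_{v_j}\chi_jK_j=0$ for all inputs.

Use $f_{j,j}=\chi_jK_j$, $f_{j,ch(j)}=1/\chi_j$, and $f_{j,i}=1$ elsewhere. Then $f_{j,j}$ sums to zero, and (3) holds without any signs $s_{e,j}$. The rest of the proof is unchanged. ∎

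We turn to the lower bound.

**Proof of Theorem 12** Fix $y$ and $\mathbf x$, and a value $\mathbf h$ of $\mathbf H$ that extends $\mathbf x$. Write $a=(a_1,\dots,a_m)$ and $a_{[i,l]}=a_ia_{i+1}\cdots a_l$, with empty products equal to one. In $M$, define

$$k(u_0)=K_Y(y\mid\mathbf x,u_0),\qquad g(a,u_m)=P(\mathbf h\mid do(a),U_m=u_m).$$

Here $g$ is the product of the kernels of $\mathbf H$, averaged over the confounders within $\mathbf H$. Let

$$q=E\,k(U_0)=P_{\mathbf x}(y),\qquad c(a)=E\,g(a,U_m)>0.$$

Primes denote the same objects in $M'$. By (1) and Definition 9,

$$2^mP(y,a,\mathbf h\mid z)=E\Big[k(U_0)\prod_{i=1}^m\big(1+a_ib_i(z_i;U_{i-1},U_i)\big)\,g(a,U_m)\Big]. \tag{5}$$

Omitting $k$ gives $2^mP(a,\mathbf h\mid z)$, and omitting both $k$ and $g$ gives $2^mP(a\mid z)$. The same formulas hold in $M'$. We first assume that $P'(\mathbf v)=P(\mathbf v)$.

*Step 1: virtual settings.* For $\zeta\in\{0,1\}^m$, multiply these three formulas by $\prod_i\lambda_i^{\zeta_i}(z_i)$ and sum over $z$. We use the weights of $M$ in both models. The weights sum to one, so this replaces $b_i$ by the constant $\zeta_i$ in $M$. In $M'$ it replaces $b_i'$ by the random variable

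$$w_i=\sum_{z_i}\lambda_i^{\zeta_i}(z_i)\,b'_i(z_i;U_{i-1},U_i).$$

Put $p_j(a)=\prod_{i\ge j}(1+a_i\zeta_i)$. From here on, expectations are taken in $M'$. Since the left sides of the three formulas are observable, for every $\zeta$ and $a$ we have

$$E\prod_i(1+a_iw_i)=p_1, \tag{6}$$

$$E\Big[\prod_i(1+a_iw_i)\,g'\Big]=c\,p_1, \tag{7}$$

$$E\Big[k'\prod_i(1+a_iw_i)\,g'\Big]=q\,c\,p_1. \tag{8}$$

Comparing coefficients of $a_{[i,l]}$ in (6) gives

$$E[w_iw_{i+1}\cdots w_l]=\zeta_i\zeta_{i+1}\cdots\zeta_l. \tag{9}$$

*Step 2: terminal segments.* Let $U_m$ have $R$ states in $M'$. Let $W$ be the span of the $R$ functions $a\mapsto g'(a,u)$. This space does not depend on $\zeta$. For $1\le j\le m+1$, define

$$T_j(a)=E\Big[\prod_{i\ge j}(1+a_iw_i)\,g'(a,U_m)\Big].$$

The function $T_j$ depends on $\zeta$ only through $\zeta_j,\dots,\zeta_m$.

Expand the product in $T_i$ according to the first index, $l+1$, at which the summand $1$ is chosen. The part before that index involves only $U_{i-1},\dots,U_l$, and the part after it involves only $U_{l+1},\dots,U_m$. The two parts are therefore independent. For $i\le m$ this gives

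$$T_i=T_{i+1}+\sum_{l=i}^{m-1}E[w_i\cdots w_l]\,a_{[i,l]}\,T_{l+2}+a_{[i,m]}\,E[w_i\cdots w_m\,g'(a,U_m)].$$

The last expectation, as a function of $a$, lies in $W$. If $\zeta_i=0$, the middle sum vanishes by (9), and so $T_i-T_{i+1}\in a_{[i,m]}W$.

Given $\zeta$ and $j$, set $\zeta_1,\dots,\zeta_{j-1}$ to zero. This does not change $T_j$, and by (7) it makes $T_1=c\,p_j$. Telescoping, we find that for every $\zeta$,

$$T_j-c\,p_j\ \in\ \sum_{i<j}a_{[i,m]}W. \tag{10}$$

*Step 3: the outcome.* Let $\zeta_1=0$, so that $p_1=p_2$. Expand (8) in the same way. With $\gamma_l=E[k'w_1\cdots w_l]$, and in particular $\gamma_0=q'$, we get

$$q\,c\,p_2-\sum_{l=0}^{m-1}\gamma_l\,a_{[1,l]}\,T_{l+2}\ \in\ a_{[1,m]}W.$$

Substitute (10). The resulting errors lie in the spaces $a_{[1,l]}a_{[i,m]}W$ with $1\le i\le l+1\le m$. For $i=l+1$ the multiplier is $a_{[1,m]}$, and there are $\binom m2$ pairs with $i\le l$. Hence the sum $\mathcal W$ of all these spaces satisfies

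$$\dim\mathcal W\le\Big(1+\binom m2\Big)R=\frac{m^2-m+2}{2}\,R<2^{m-1}.$$

The space $\mathcal W$ does not depend on $\zeta$, and

$$c\cdot\Big[(q-q')\,p_2-a_1\sum_{l=1}^{m-1}\gamma_l\,a_{[2,l]}\,p_{l+2}\Big]\in\mathcal W. \tag{11}$$

*Step 4: counting dimensions.* Let $\Lambda$ be the linear map that divides a function of $a$ by $c(a)$ and then averages over $a_1=\pm1$. Neither $p_2$ nor the sum in (11) depends on $a_1$. Therefore

$$(q-q')\prod_{i=2}^m(1+a_i\zeta_i)\in\Lambda\mathcal W\qquad\text{for all }\zeta_2,\dots,\zeta_m\in\{0,1\}. \tag{12}$$

The functions $1$ and $1+a_i$ are linearly independent. So the $2^{m-1}$ products in (12) form a basis of the functions of $(a_2,\dots,a_m)$. Since $\dim\Lambda\mathcal W<2^{m-1}$, we conclude that $q=q'$.

*Step 5: approximate agreement.* Now let $\epsilon=\max_{\mathbf v}|P'(\mathbf v)-P(\mathbf v)|$. All implied constants below depend only on $M$ and its weights. We may assume $\epsilon$ is small, since $|q-q'|\le1$.

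As $P(z)>0$, equations (6)–(9) hold up to $O(\epsilon)$. We have $|k'|,|g'|\le1$ and $|w_i|\le\sum_{z_i}|\lambda_i^{\zeta_i}(z_i)|$, so all $T_j$ and $\gamma_l$ are $O(1)$. Consequently (10), (11) and (12) hold up to additive errors $O(\epsilon)$.

Take a unit vector $\nu$ orthogonal to $\Lambda\mathcal W$. Then $|q-q'|\cdot|\langle\nu,p_2\rangle|=O(\epsilon)$ for every $\zeta$. The functions $p_2$ form a fixed basis, so $\max_\zeta|\langle\nu,p_2\rangle|$ is bounded below by a positive constant depending only on $m$. Hence $|q-q'|=O(\epsilon)$. There are finitely many pairs $(\mathbf x,y)$, so one constant $C$ serves for all of them. ∎

## References

Elizabeth S. Allman, John A. Rhodes, Elena Stanghellini, and Marco Valtorta. Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference*, 3(2):189–205, 2015.

Mathias Drton and Thomas S. Richardson. Binary models for marginal independence. *Journal of the Royal Statistical Society, Series B*, 70(2):287–309, 2008.

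Robin J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A):2623–2656, 2018.

Spencer Gordon, Bijan Mazaheri, Yuval Rabani, and Leonard Schulman. Causal inference despite limited global confounding via mixture models. In *Conference on Causal Learning and Reasoning*, 2023.

Yimin Huang and Marco Valtorta. Identifiability in causal Bayesian networks: A sound and complete algorithm. In *Twenty-First National Conference on Artificial Intelligence*, 2006.

Manabu Kuroki and Judea Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 101(2):423–437, 2014.

Charles F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80(2):319–323, 1990.

Wang Miao, Zhi Geng, and Eric J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105(4):987–993, 2018.

Noam Nisan. Lower bounds for non-commutative computation. In *ACM Symposium on Theory of Computing*, 1991.

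Denis Rosset, Nicolas Gisin, and Elie Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18, 2018.

Ilya Shpitser. When does the ID algorithm fail? arXiv:2307.03750, 2023.

Ilya Shpitser and Judea Pearl. Complete identification methods for the causal hierarchy. *Journal of Machine Learning Research*, 9:1941–1979, 2008.

Junzhe Zhang, Jin Tian, and Elias Bareinboim. Partial counterfactual identification from observational and experimental data. In *International Conference on Machine Learning*, 2022.
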